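# A Short Proof of the Accuracy Theorem for a Randomized Optimization Algorithm with One Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short self-contained proof is given of the theorem of Vakhitov, Granichin, and Sysoev on the consistency and accuracy of a one-measurement algorithm under noise with a moment of order $\rho\in(1,2]$. Two conditions used tacitly in the original argument are made explicit: projection does not increase the $l_\rho$ error, and the measurement points stay within a stated distance of the minimum point. The printed rate and probability bounds are shown to be false if read literally, and are proved in corrected form.

## 1. INTRODUCTION

Suppose that a mean loss is to be minimized from noisy values of the loss. The Kiefer–Wolfowitz procedure [1] spends several measurements on each step. One is enough if it is taken at a randomly perturbed point [2–4], and the noise then need not be centered, provided that it is independent of the perturbation. Without projection, such an algorithm may diverge even for a quadratic loss [5].

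Theorem 1 of [6] describes the projected algorithm when the noise has a moment of order $\rho\in(1,2]$. Its proof, the only one known to us, applies the mean-value theorem three times, with random intermediate points. This gives a recursive inequality, from which the conclusions are drawn by citing Polyak [7].

We keep the Lyapunov function of [6] and the general scheme of [7], and shorten both stages. The recursion follows from two deterministic Taylor bounds, one of which controls both the bias and the size of the step. The assertions on the mean error follow by shifting that error by a suitable quantity. One stopping argument gives the remaining assertion. No convergence theorem for sequences or supermartingales is used.

The devices themselves are known. Moments of order below two were treated by Krasulina [8] and more recently in [9, 10]; the Hölder smoothness of a power of the norm is used in [10]. Bounding the bias by a Taylor remainder is standard [3]. Comparison arguments for recursions go back to Chung [11], and the stopping argument is that of Ville's inequality [12].

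The statement in [6] needs several corrections and two conditions that its proof takes for granted. They are listed in Section 4, and counterexamples are given in Section 5.

## 2. THE PROBLEM AND THE ASSUMPTIONS

Let $F(x,w)$ be differentiable in $x\in\mathbb R^q$ and measurable in $w$. At points $x_n$ of our choice we observe
$$y_n=F(x_n,w_n)+v_n ,$$
where the $w_n$ have a common distribution with support $\mathbb W$. The aim is to estimate the minimum point $\theta_*$ of $f(x)=\mathrm E F(x,w)$.

Fix $\rho\in(1,2]$ and put $\rho'=\rho/(\rho-1)$ and $V(x)=\|x-\theta_*\|_\rho^\rho$. Gradients are taken in $x$. We assume the following, with constants $\mu,M>0$.

**(A.1)** $\langle\nabla V(x),\nabla f(x)\rangle\ge\rho\mu V(x)$ for all $x$.

**(A.2)** $\|\nabla F(x,w)-\nabla F(x',w)\|_{\rho'}\le M\|x-x'\|_{\rho'}$ for all $x,x'$ and $w\in\mathbb W$. The numbers
$$F_*=\sup_{w\in\mathbb W}|F(\theta_*,w)|,\qquad G=\sup_{w\in\mathbb W}\|\nabla F(\theta_*,w)\|_{\rho'}$$
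are finite.

## 3. THE TEST PERTURBATION AND THE ALGORITHM

Let $\Delta_n$ be uniformly distributed on $\{-1,1\}^q$, let $\alpha_n,\beta_n>0$, and let $\mathcal P_n$ be a projection onto a bounded closed convex set $\Theta_n$. Starting from $\widehat\theta_0$, the algorithm forms
$$x_n=\widehat\theta_{n-1}+\beta_n\Delta_n,\qquad 
\widehat\theta_n=\mathcal P_n\Big(\widehat\theta_{n-1}-\frac{\alpha_n}{\beta_n}\Delta_ny_n\Big).$$
Write $\mathcal F_n=\sigma(\widehat\theta_0,\dots,\widehat\theta_n)$. Two further assumptions concern the steps of the algorithm.

**(A.3)** For each $n$, the vectors $\Delta_n$, $w_n$, and $(\widehat\theta_0,\dots,\widehat\theta_{n-1},v_n)$ are mutually independent, and $\mathrm E|v_n|^\rho\le\sigma_n^\rho$.

**(A.4)** There are an index $m\ge0$ and numbers $d_n\ge0$ such that, for $n>m$,
$$V(\mathcal P_nx)\le V(x)\ \text{ for all }x,\qquad \|x_n-\theta_*\|_{\rho'}\le2d_n\ \text{ almost surely}.$$

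Assumption (A.3) is the noise condition of [6], with independence understood jointly with the past, as the proof there requires.

## 4. CONVERGENCE

Put $K=q^{(\rho+1)/\rho}M$ and
$$c_n=\rho\,\alpha_n^\rho\beta_n^{-\rho},\qquad \psi_n=M^\rho d_n^\rho+G^\rho,$$
$$\gamma_n=\rho\mu\alpha_n-(\rho-1)K\alpha_n\beta_n-2^{2\rho-1}qc_n\psi_n,$$
$$\phi_n=K\alpha_n\beta_n+2^\rho qc_nF_*^\rho+2^{3\rho-2}q^2c_n\beta_n^\rho\psi_n,$$
$$b_n=\phi_n+2qc_n\sigma_n^\rho,\qquad \mu_n=\frac{b_n}{\gamma_n},\qquad z_n=\Big(1-\frac{\mu_{n+1}}{\mu_n}\Big)\frac1{\gamma_{n+1}}.$$
The number $\mu_0>0$ is arbitrary. Denote the mean error by $u_n=\mathrm E V(\widehat\theta_n)$.

**Theorem 1.** *Let* (A.1)–(A.4) *hold, and let $0<\gamma_n\le1$, $\sum_n\gamma_n=\infty$, and $\mu_n\to0$. Then:*

(1) *$u_n\to0$.*

(2) *If $\liminf z_n>1$, then $u_n=\mathcal O\big(\prod_{i=1}^n(1-\gamma_i)\big)$, where the finitely many zero factors, if any, are omitted.*

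(3) *If $z_n\ge z>1$ for all $n\ge m$, then*
$$u_n\le\Big(u_m+\frac{\mu_m}{z-1}\Big)\prod_{i=m+1}^n(1-\gamma_i),\qquad n\ge m.$$

(4) *If $\sum_nb_n<\infty$, then $\widehat\theta_n\to\theta_*$ almost surely, and for $n_0\ge m$ and $\varepsilon>0$,*
$$\mathrm P\{V(\widehat\theta_n)\le\varepsilon\ \ \forall n\ge n_0\}\ge1-\frac1\varepsilon\Big(u_{n_0}+\sum_{n>n_0}b_n\Big).$$

The proof occupies the first part of the Appendix.

**Remarks.** (1) The first inequality of (A.4) is the first step of the proof in [6]. It holds for the Euclidean projection onto a set containing $\theta_*$ if $\rho=2$ or if the set is a coordinate box. It cannot be dropped (Example 3).

(2) The second inequality of (A.4) specifies the meaning of $d_n$. In [6], $d_n$ is the $l_{\rho'}$-diameter of $\Theta_n$, and the proof uses it as a bound for the distance from $\theta_*$ along the segment to $x_n$. Our factor 2 makes the diameter admissible whenever $\widehat\theta_{n-1},\theta_*\in\Theta_n$ and $q^{1/\rho'}\beta_n\le d_n$.

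Since $\mu_n\ge K\beta_n/(\rho\mu)$, the hypotheses imply $\beta_n\to0$. Hence the diameter is admissible for all large $n$ if the sets are fixed or increasing and eventually contain $\theta_*$ and some other point.

(3) There are four corrections to the printed text.

- The factor $\rho$ in (A.1) is absent from the statement in [6], although the computation there uses $\nabla V$ for the gradient divided by $\rho$. It only rescales $\mu$, but it is needed (Example 1).
- Assertion (2) is printed with an upper limit. A lower limit is needed (Example 2).
- The products are printed over $0\le i\le n-1$. The factor $1-\gamma_0$ corresponds to no step of the algorithm and may vanish. We index the factors by the steps and exclude zeros in (2).
- The last term of $\phi_n$ is printed without $c_n$, although the computation in [6] produces this factor.

The following proposition, which is not used in proving Theorem 1, shows that the last correction loses nothing and explains why it is desirable.

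**Proposition 1.** (a) *Theorem 1 remains true if the last term of $\phi_n$ is replaced by any nonnegative number, in particular by the printed one.*

(b) *With the printed $\phi_n$ and $d_n=\operatorname{diam}\Theta_n$, the conditions $\gamma_n>0$ and $\mu_n\to0$ force $d_n\to0$. Thus, if $\theta_*\in\Theta_n$ for large $n$, the printed claims of mean and almost sure convergence hold without* (A.4).

## 5. EXAMPLES

Throughout, $F(x,w)=\|x\|_2^2/2$, so that $\theta_*=0$, $M=1$, and $F_*=G=0$. Projections are Euclidean and $d_n=\operatorname{diam}\Theta_n$. Where [6] needs $\alpha_0,\beta_0,\Theta_0$, we copy them from step 1. Examples 1 and 3 work with either version of $\phi_n$.

**Example 1** (the factor $\rho$). Let $q=1$, $\rho=2$, $\alpha_n=0.01/n$, $\widehat\theta_0=t_0=0.01$, and $t_n=(1-\alpha_n)t_{n-1}$. Then $t_n\asymp n^{-0.01}$ and $\alpha_n\le t_{n-1}$. Take
$$\Theta_n=[0,t_{n-1}],\qquad\beta_n^2=\alpha_nt_{n-1},\qquad v_n=-(t_{n-1}^2+\beta_n^2)/2 .$$
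By induction, $y_n=\beta_n\Delta_nt_{n-1}$ and $\widehat\theta_n=t_n$.

Without the factor $\rho$, (A.1) permits $\mu=5/4$. This gives
$$\gamma_n=\alpha_n(2.5-\beta_n-16t_{n-1})\in[2.3\alpha_n,\,2.5\alpha_n].$$
Since $\phi_n+2c_nv_n^2=\mathcal O(\alpha_nt_n^3)$, we may choose $\sigma_n\ge|v_n|$ so that $\mu_n=Ct_n^3$ for a large constant $C$. Then $z_{n-1}\ge(3-3\alpha_n)/2.5>1.1$. The printed assertions (2) and (3) would give $u_n=\mathcal O(n^{-0.023})$, whereas $u_n\asymp n^{-0.02}$.

**Example 2** (the upper limit). Let $q=1$, $\rho=2$, $\mu=1$, $\Theta_n=[-1,1]$, and $\widehat\theta_0=0$. Take $v_n=1$, $\alpha_n=0.01n^{-1/2}$, $\beta_n=n^{-1/6}$, and let $\sigma_n$ alternate between 1 and 2. With the constants of Section 4,
$$\gamma_n=\alpha_n(2-1.64n^{-1/6}),\qquad \mu_n\sim\tfrac12(1+0.04\sigma_n^2)n^{-1/6}.$$
So $\limsup z_n=\infty$, and $\prod_{i\le n}(1-\gamma_i)$ decays faster than any power of $n$. But $y_n\ge1$, and each step points away from zero with probability at least $1/2$. Hence $u_n\ge\alpha_n^2/(2\beta_n^2)\asymp n^{-2/3}$.

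**Example 3** (the projection). Let $q=2$, $\rho=1.2$, $\mu=1$, $v_n=\sigma_n=0$, and $\widehat\theta_0=(1,0)$. Let $\Theta_n$ be the segment from $0$ to $(2/3)^n(2,1)$, and take $\beta_n=\delta d_n$, $\alpha_n=\delta^7$.

As $\delta\to0$, we have $\gamma_n\sim1.2\delta^7$ and $\phi_n=\mathcal O(\beta_n)$ uniformly in $n$. For small $\delta$, all the printed hypotheses hold, as does the second inequality of (A.4), and $\sum b_n=\mathcal O(\delta)$. However, $\widehat\theta_1$ tends surely to $(0.8,0.4)$, where $V>1.09$. For $n_0=0$ and $\varepsilon=1.05$, the probability in (4) is therefore zero, while the claimed lower bound is positive.

## 6. CONCLUSIONS

Under (A.1)–(A.4), all four assertions follow from two Taylor bounds and elementary manipulation of one inequality. Read literally, Theorem 1 of [6] is true in its two convergence claims and false in its three quantitative claims, which hold in the corrected form above. We claim no bounds for steps at which (A.4) fails, and the argument of [6] does not cover such steps either. We have not shown that the second inequality of (A.4) is necessary.

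## APPENDIX

**Proof of Theorem 1.**

*Two Taylor bounds.* For all $x,h\in\mathbb R^q$ and $w\in\mathbb W$,
$$V(x+h)\le V(x)+\langle\nabla V(x),h\rangle+2^{2-\rho}\|h\|_\rho^\rho,\tag{P.1}$$
$$|F(x+h,w)-F(x,w)-\langle\nabla F(x,w),h\rangle|\le\tfrac12M\|h\|_{\rho'}\|h\|_\rho.\tag{P.2}$$
Both follow by integrating the increment of the gradient along the segment. For (P.2), use (A.2) and Hölder's inequality. For (P.1), use the fact, also employed in [6], that $s(a)=|a|^{\rho-1}\operatorname{sgn}a$ satisfies $|s(a)-s(b)|\le2^{2-\rho}|a-b|^{\rho-1}$. This follows from subadditivity of $t^{\rho-1}$ when $ab\ge0$, and from its concavity when $ab<0$. Averaging (P.2) over $w$ also shows that $\nabla f=\mathrm E\nabla F$.

*One step.* Fix $n>m$ and omit this index. Write $\theta=\widehat\theta_{n-1}$, $V_k=V(\widehat\theta_k)$, and $\mathrm E'=\mathrm E\{\cdot\mid\mathcal F_{n-1}\}$. By (A.4), $\theta$ is bounded, so all expectations below are finite. By (A.4) and (P.1),
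$$V_n\le V_{n-1}-\frac\alpha\beta\langle\nabla V(\theta),\Delta y\rangle+2^{2-\rho}q\Big(\frac\alpha\beta\Big)^\rho|y|^\rho .$$

For the linear term, apply (P.2) at $\theta$:
$$y=v+F(\theta,w)+\beta\langle\nabla F(\theta,w),\Delta\rangle+R,\qquad|R|\le\tfrac12Mq\beta^2 .$$
Since $\mathrm E\Delta=0$ and $\mathrm E\Delta\Delta^{\mathrm T}=I$, (A.3) gives $\mathrm E'\{\Delta y\}=\beta\nabla f(\theta)+\mathrm E'\{\Delta R\}$. Here $\|\Delta R\|_\rho\le K\beta^2/2$, and Young's inequality gives $\|\nabla V\|_{\rho'}=\rho V^{1/\rho'}\le(\rho-1)V+1$. Thus, by (A.1),
$$-\frac\alpha\beta\mathrm E'\langle\nabla V(\theta),\Delta y\rangle\le-\rho\mu\alpha V_{n-1}+\tfrac12K\alpha\beta\big((\rho-1)V_{n-1}+1\big).\tag{P.3}$$

For the last term, apply (P.2) at $\theta_*$. With $L=G+Md$, (A.4) gives
$$|y|\le|v|+F_*+L\|\theta-\theta_*\|_\rho+L\|\beta\Delta\|_\rho .$$
The $\rho$th power of a sum of four nonnegative numbers is at most $4^{\rho-1}$ times the sum of their $\rho$th powers. Also $2^{2-\rho}4^{\rho-1}=2^\rho\le2\rho$ and $L^\rho\le2^{\rho-1}\psi$. Therefore
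$$2^{2-\rho}q\Big(\frac\alpha\beta\Big)^\rho|y|^\rho\le2qc\big(|v|^\rho+F_*^\rho\big)+2^\rho qc\psi\big(V_{n-1}+q\beta^\rho\big).\tag{P.4}$$

No coefficient in (P.3) or (P.4) exceeds its counterpart in $1-\gamma_n$ or $\phi_n$. Adding them, we obtain
$$\mathrm E'V_n\le(1-\gamma_n)V_{n-1}+\phi_n+2qc_n\mathrm E'|v_n|^\rho,\tag{P.5}$$
and hence $u_n\le(1-\gamma_n)u_{n-1}+\gamma_n\mu_n$.

*Assertion* (1). As soon as $\mu_n\le\varepsilon$, we have
$$u_n-\varepsilon\le(1-\gamma_n)(u_{n-1}-\varepsilon).$$
Iterating and using $\sum\gamma_n=\infty$ gives $\limsup u_n\le\varepsilon$ for every $\varepsilon>0$.

*Assertions* (2) *and* (3). The condition $z_{n-1}\ge z$ says that $\mu_n\le(1-z\gamma_n)\mu_{n-1}$. In particular, $\mu_n\le\mu_{n-1}$ and $\gamma_n<1/z$. Consequently,
$$u_n+\frac{\mu_n}{z-1}\le(1-\gamma_n)u_{n-1}+\Big(\gamma_n+\frac{1-z\gamma_n}{z-1}\Big)\mu_{n-1}=(1-\gamma_n)\Big(u_{n-1}+\frac{\mu_{n-1}}{z-1}\Big).$$
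Iteration gives (3). Applying (3) with a sufficiently large $m$ gives (2).

*Assertion* (4). Let $\tau$ be the first $n\ge n_0$ with $V_n>\varepsilon$. For $n>n_0$, the event $\{\tau\ge n\}$ belongs to $\mathcal F_{n-1}$. So, by (P.5),
$$\varepsilon\,\mathrm P\{\tau\le N\}\le\mathrm EV_{\min(\tau,N)}=u_{n_0}+\sum_{n=n_0+1}^N\mathrm E\big\{\mathbf 1_{\tau\ge n}(V_n-V_{n-1})\big\}\le u_{n_0}+\sum_{n>n_0}b_n .$$
Letting $N\to\infty$ gives the probability bound. By (1), the right side tends to zero as $n_0\to\infty$. Thus $\mathrm P\{\limsup V_n>\varepsilon\}=0$ for every $\varepsilon>0$. ∎

**Proof of Proposition 1.**

(a) It suffices to prove (P.5) without the last term of $\phi_n$. That term served only to cover $S=2^\rho q^2c\psi\beta^\rho$ in (P.4).

Conditions (A.1) and (A.2) at $\theta_*+(1,0,\dots,0)$, together with $\nabla f(\theta_*)=0$, give $\mu\le M$. Put $t=K\beta/\mu$. From $\gamma\ge0$ and convexity of $t^{1-\rho}$,
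$$2^\rho qc\psi\le\mu\alpha\big(\rho-(\rho-1)t\big)\le\mu\alpha t^{1-\rho}.$$
Hence
$$S\le K\alpha\beta\Big(\frac\mu{qM}\Big)^\rho\le K\alpha\beta\,\frac{\mu}{qM}.$$
If $q\ge2$, this is covered by the half of $K\alpha\beta$ that (P.3) leaves unused.

If $q=1$, then $K=M$ and $S\le\mu\alpha\beta$. By translation and reflection, assume $\theta_*=0\le\theta$. Now $\mathrm E'\{\Delta y\}/\beta$ is the mean of $f'$ over $[\theta-\beta,\theta+\beta]$. On this interval $f'(x)\ge\mu x-(M-\mu)\beta$, by (A.1) for $x\ge0$ and by (A.2) for $x<0$. So (P.3) holds with $M-\mu$ in place of $K/2$, which leaves exactly $\mu\alpha\beta$ to cover $S$.

(b) Since $\gamma_n\le\rho\mu\alpha_n$, the condition $\mu_n\to0$ gives $\beta_n\to0$ and $\beta_n^\rho\psi_n/\alpha_n\to0$. Since $\gamma_n>0$, the ratio $\alpha_n^{\rho-1}\psi_n/\beta_n^\rho$ is bounded. Therefore
$$\psi_n^\rho=\Big(\frac{\beta_n^\rho\psi_n}{\alpha_n}\Big)^{\rho-1}\cdot\frac{\alpha_n^{\rho-1}\psi_n}{\beta_n^\rho}\cdot\beta_n^{\rho(2-\rho)}\to0,$$
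and $d_n\to0$. Finally, $\|\widehat\theta_n-\theta_*\|_{\rho'}\le d_n$ whenever $\theta_*\in\Theta_n$. ∎
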